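# The price of adaptivity in finite stochastic partial monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a learner in finite stochastic partial monitoring loses by not knowing how difficult its opponent is. Call a learner *honest* if it keeps announcing a bound on its own regret that is valid with probability $1-1/T$ against every opponent. Our benchmark is the best honest learner that is told the opponent's distribution in advance. For every nontrivial globally observable game we give one algorithm that matches this benchmark, up to a factor $1+o(1)$, against every opponent of full support. This holds whether the optimal bound has order $\log T$, $\sqrt{T\log T}$ or $T^{2/3}\log^{1/3}T$. In easy games, and in the easy regions of hard games, the convergence is locally uniform, so the gaps may vanish at any speed. In hard games uniformity can be impossible: we exhibit a game in which every honest algorithm loses a constant factor. For Dynamic Pricing we obtain explicit rates and constants.

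## 1. Introduction

A finite partial-monitoring game consists of a loss matrix $L\in[0,1]^{N\times M}$ and a feedback matrix $H$ of the same size, both known to the learner. In round $t=1,\dots,T$ the learner picks an action $I_t$, while an outcome $J_t$ is drawn independently from an unknown distribution $p$ in the simplex $\Delta_M$. We call $p$ the *opponent*. The learner pays $L[I_t,J_t]$ but sees only $H[I_t,J_t]$. With $\ell_k$ denoting row $k$ of $L$, the gaps and the regret are
$$\delta_k(p)=\ell_k^\top p-\min_j\ell_j^\top p,\qquad R_t(p)=\sum_{s\le t}\delta_{I_s}(p).$$

Nontrivial learnable games are either *easy*, with minimax regret of order $\sqrt T$, or *hard*, with order $T^{2/3}$. Bartók, Zolghadr & Szepesvári (2012) showed that hardness is local. Their algorithm CBP has regret $\widetilde O(\sqrt T)$ in a hard game whenever the opponent avoids certain boundaries, and it need not be told so. In their experiments CBP did slightly worse than a non-adaptive algorithm against harsh opponents, which they read as a price of adaptivity. We ask whether any price has to be paid.

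The question needs a benchmark. A learner that is told $p$ can reach zero regret by repeating one action, but it fails badly if it was misinformed. We therefore make the learner answer for its performance. After each round it announces a number $U_t$, with $0\le U_1\le\dots\le U_T$. It is **honest** if
$$\mathbb P_q\big(R_t(q)\le U_t\text{ for all }t\le T\big)\ge 1-1/T\qquad\text{for every }q\in\Delta_M .$$
Honesty does not restrict how actions are chosen, since any strategy can be given such announcements (Section 3). A high-probability minimax bound is the special case of a constant $U_t$. Honesty also implies $\mathbb E_pR_T\le\mathbb E_pU_T+1$.

For a fixed weight $w\ge0$, the benchmark is
$$\mathrm{OPT}_T(p)=\inf_{\text{honest strategies}}\ \mathbb E_p\big[U_T+wR_T(p)\big].$$
The infimum is taken separately for each $p$, so the competing strategy may be designed for that one opponent. With $w=0$ only the guarantee counts. As $w$ grows, the regret itself dominates.

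### 1.1. Related work

The classification of finite games is due to Bartók et al. (2011; 2014), and Lattimore & Szepesvári (2019) removed its logarithmic factors. Kirschner et al. (2023) showed that information-directed sampling is nearly minimax optimal in each class. Like the bounds for CBP, these results leave game-dependent factors undetermined.

Exact instance-wise results follow Graves & Lai (1997). For partial monitoring, Komiyama et al. (2015) found the optimal coefficient of $\log T$ for a fixed opponent with a unique optimal action, and attained it under regularity conditions. Wagenmaker & Foster (2023) study this coefficient non-asymptotically, also assuming a unique optimal action. Neither covers the opponents on or near cell boundaries that make a game easy or hard. We know of no earlier exact instance-wise result for those opponents.

Announcing bounds on one's own suboptimality was proposed by Dann et al. (2019). Maximizing past regret over a confidence set, as we do, appears in Jayraj et al. (2026). Certified optimization, where the cost is the number of samples, is studied by Bachoc et al. (2021) and Zhao (2026). Comparison with tailored algorithms that must be correct everywhere is standard in best-arm identification (Garivier & Kaufmann, 2016).

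Our algorithm borrows two ideas. Its first phase is a variant of regret balancing (Abbasi-Yadkori et al., 2020). Estimating cheaply and then following an optimal design goes back to Chernoff (1959).

### 1.2. Contributions

Theorem 1 identifies $\mathrm{OPT}_T(p)$, up to a factor $1+o(1)$, as the value of a deterministic path problem. It also gives the order of this value in closed form.

Theorem 2, the main result, shows that one algorithm attains this value without knowing $p$. It does so for every fixed opponent of full support. It also does so uniformly on compact interior parts of easy games and of the regions where CBP is adaptive, and across hard boundaries between two cells (Corollary 1). Corollary 2 gives the constants in the $\sqrt T$ and $T^{2/3}$ regimes, and Corollary 3 recovers the Graves–Lai constant as a limiting case.

Theorem 3 shows that uniformity cannot be extended to all hard games. There a learner may have to pay for coarse information before it can afford to learn which coarse information is worth buying.

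## 2. Definitions and notations

The *signal matrix* $S_k$ has one row for each symbol in row $k$ of $H$, indicating the outcomes that produce this symbol. Thus $S_kp$ is the law of the feedback of action $k$. The *cell* of $k$ is $\mathcal C_k=\{q\in\Delta_M:\delta_k(q)=0\}$.

**Definition 1** (Observability). A set $X$ of actions *observes* $\ell_i-\ell_j$ if this vector lies in $\sum_{k\in X}\operatorname{Im}S_k^\top$. The game is *globally observable* if the set of all actions observes every difference. Suppose that $\mathcal C_i$ and $\mathcal C_j$ have dimension $M-1$ and their intersection has dimension $M-2$. This boundary is *hard* if the actions whose cells contain it do not observe $\ell_i-\ell_j$. The game is *locally observable*, or easy, if no boundary is hard.

Throughout, the game is globally observable and no action is optimal against all opponents. We write $\beta=\log T$ and $\Delta^\mu=\{p\in\Delta_M:\min_jp_j\ge\mu\}$ for $\mu>0$. Limits are taken as $T\to\infty$, and all statements assume that $T$ is large enough. The letter $C$ denotes constants that may depend on the game and on fixed parameters such as $\mu$ and $w$, but not on $T$ or $p$.

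For $x\in[0,\infty)^N$ let $|x|=\sum_kx_k$ and
$$r(x,q)=\sum_kx_k\delta_k(q),\qquad K_k(p,q)=\mathrm{KL}(S_kp,S_kq),\qquad D_x(p,q)=\sum_kx_kK_k(p,q),$$
with $0\cdot\infty=0$. Put $\chi_k(v)=\sum_\sigma(S_kv)_\sigma^2/(S_kp)_\sigma$. Uniformly over $p\in\Delta^\mu$,
$$K_k(p,p+v)=(1+o(1))\,\chi_k(v)/2\qquad\text{as }v\to0\text{ with }\mathbf 1^\top v=0.\tag{1}$$

**Definition 2** (Plans). A *plan* $\pi$ is a fixed sequence of $T$ actions, identified with its count vectors $0=x^0\le x^1\le\dots\le x^T$. For $b>0$ let
$$F(x,p;b)=\max\{r(x,q):q\in\Delta_M,\ D_x(p,q)\le b\},$$
$$\operatorname{cost}(\pi,p;b)=\max_tF(x^t,p;b)+w\,r(x^T,p).$$
The *value* of $p$ is $V_T(p)=\min_\pi\operatorname{cost}(\pi,p;\beta)$.

A plan is thus charged, at every moment, for the worst opponent that it has not yet told apart from $p$.

**Definition 3** (Observation cost). For $\varepsilon\in[0,1]$ let $A_p(\varepsilon)=\{k:\delta_k(p)\le\varepsilon\}$. Let $\gamma_p(\varepsilon)$ be the least $\gamma\ge\varepsilon$ such that $A_p(\gamma)$ observes all differences between actions of $A_p(\varepsilon)$. Let $d(p)$ be the least $\varepsilon$ for which $A_p(\varepsilon)$ contains two different loss vectors. Define
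$$\Lambda_T(p)=\sup_{d(p)\le\varepsilon\le1,\ \varepsilon>0}\ \min\Big\{T\varepsilon,\ \frac{\beta\,\gamma_p(\varepsilon)}{\varepsilon^2}\Big\}.$$

Since $\varepsilon\le\gamma_p(\varepsilon)\le1$, we have $\beta\le\Lambda_T(p)\le\min\{T^{2/3}\beta^{1/3},\,\beta/d(p)^2\}$.

**Definition 4** (Regular opponents). For $\alpha\ge1$, an opponent $p$ is *$\alpha$-regular* if $\gamma_p(\varepsilon')/\varepsilon'\le\alpha\,\gamma_p(\varepsilon)/\varepsilon$ whenever $d(p)\le\varepsilon\le\varepsilon'\le1$ and $\varepsilon>0$.

## 3. The proposed algorithm

The algorithm, BTP ("Balance, Then Plan"), maintains two sets of opponents. The larger one is needed for honesty. The smaller one contains the opponent only with probability $1-o(1)$, but it shrinks much sooner. It reveals a nearly optimal plan after a vanishing fraction of the optimal cost has been spent.

Let $\eta=\beta^{-1/10}$. Let $\mathcal G$ consist of $0$ and the integers $\lceil(1+\eta)^i\rceil\le T$, $i\ge0$. Let $h$ be the least element of $\mathcal G$ that is at least $\sqrt\beta$. Write $\hat\nu_k(s)$ for the empirical distribution of the first $s$ symbols observed under action $k$, and put $\hat D_n(q)=\sum_kn_k\mathrm{KL}(\hat\nu_k(n_k),S_kq)$. For a count vector $n$, the two sets are
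$$\mathcal Q(n)=\{q\in\Delta_M:\hat D_m(q)\le(1+2\eta)\beta\ \text{ for all }m\in\mathcal G^N,\ m\le n\},$$
$$\mathcal P(n)=\{q\in\Delta_M:\|\hat\nu_k(s)-S_kq\|_\infty\le(\eta s)^{-1/2}\ \text{ for all }k\text{ and }1\le s\le n_k\}.$$
Both decrease as $n$ grows. With $n(t)$ denoting the counts after round $t$, the announcement is
$$U_t=\max_{s\le t}\ \max_{q\in\mathcal Q(n(s))}r(n(s),q).$$
A maximum over the empty set is zero. Note that $U_t\le U_{t-1}+1$.

A *balancing step* plays an action that minimizes $(n_k+1)\max_{q\in\mathcal Q(n)}\delta_k(q)$. We call the minimum the *level* of the step.

---

**Algorithm 1** BTP

**Input:** $L$, $H$, $T$, weight $w$, accuracy $\xi\in(0,1]$. Play stops after $T$ rounds.

**Phase 0.** Play each action $h$ times.

**Phase 1.** At each time $t$ at which $\mathcal P=\mathcal P(n(t))$ is nonempty, compute
$$\overline V=\min_\pi\sup_{p'\in\mathcal P}\operatorname{cost}\big(\pi,p';(1+8\eta)\beta\big),\qquad\underline V=\inf_{p'\in\mathcal P}V_T(p').$$
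If $\overline V\le(1+\xi)\underline V$ and $\overline V\le\beta U_t$, set $\tau=t$, keep $\overline V$ and a minimizing plan, and go to Phase 2. In all other cases make a balancing step.

**Phase 2.** Play the plan from its beginning. If $U_t>U_\tau+\overline V$ at some time, go to Phase 3.

**Phase 3.** Make balancing steps.

---

**Computational complexity.** A balancing step solves at most $N^2$ convex programs. The test in Phase 1 ranges over all plans, and we do not claim that it is efficient.

## 4. Analysis of the algorithm

The first theorem describes the informed learner. All three theorems are proved in the appendix.

**Theorem 1.** *For every $\mu>0$, uniformly over $p\in\Delta^\mu$,*
$$\mathrm{OPT}_T(p)=(1+o(1))\,V_T(p)\qquad\text{and}\qquad\Lambda_T(p)/C\le V_T(p)\le C\Lambda_T(p).$$

The second theorem says that the information was not needed.

**Theorem 2.** *BTP is honest and has the following properties.*

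*(a) For every $p\in\Delta_M$, $\ \mathbb E_pU_T\le C(1+w)\Lambda_T(p)$. Here $C$ and the threshold on $T$ depend only on the game.*

*(b) For all $\mu>0$ and $\alpha\ge1$, uniformly over the $\alpha$-regular $p\in\Delta^\mu$,*
$$\mathbb E_p[U_T+wR_T]\le(1+\xi+o(1))\,\mathrm{OPT}_T(p).$$

The algorithm knows neither $\mu$ nor $\alpha$. Without regularity it is within a constant factor of the optimum on $\Delta^\mu$, by part (a). Such a factor can be unavoidable.

**Theorem 3.** *Let $w=0$. There are a globally observable game with $7$ actions and $16$ outcomes and a constant $\xi_0>0$ such that, for all large $T$, every honest strategy has $\mathbb E_pU_T\ge(1+\xi_0)\,\mathrm{OPT}_T(p)$ for some $p\in\Delta^{1/32}$.*

The next corollary lists the main cases that Theorem 2 covers.

**Corollary 1.** *If $\xi=\xi_T$ tends to zero slowly enough, then BTP satisfies $\mathbb E_p[U_T+wR_T]/\mathrm{OPT}_T(p)\to1$*

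1. *for every fixed $p$ of full support;*
2. *uniformly over those $p\in\Delta^\mu$ for which at most two different loss vectors have gap below a fixed $\sigma\in(0,1]$;*
3. *uniformly on every closed subset of $\Delta^\mu$ that meets no hard boundary, and so on all of $\Delta^\mu$ in an easy game.*

*Proof.* Choose increasing $T_m$ such that for $T\ge T_m$ and $\xi=\mu=1/\alpha=1/m$ the ratio in Theorem 2(b) is at most $1+2/m$. Put $\xi_T=1/m$ on $[T_m,T_{m+1})$. It remains to check regularity.

Suppose that $A_p(\varepsilon)$ contains the same loss vectors for all $\varepsilon\in[d(p),\sigma)$. On this interval $\gamma_p(\varepsilon)=\max\{\varepsilon,\gamma_0\}$ for some $\gamma_0$, so $\gamma_p(\varepsilon)/\varepsilon$ is nonincreasing there. This ratio is always at least $1$, and it is at most $1/\sigma$ for $\varepsilon\ge\sigma$. Hence $p$ is $(1/\sigma)$-regular. This gives items 1 and 2.

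For item 3 we show that $\gamma_p(\varepsilon)\le C\varepsilon$. We may assume that $\varepsilon$ is small. By compactness, the cells of the actions in $A_p(\varepsilon)$ then have a common point. The distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints (Hoffman, 1952). So there is a common point $p^\circ$ within $C\varepsilon$ of $p$. It has full support and lies on no hard boundary.

Any two full-dimensional cells containing $p^\circ$ are joined by a generic segment near $p^\circ$. This segment crosses only $(M-2)$-dimensional boundaries that contain $p^\circ$. None of them is hard, so $A_{p^\circ}(0)$ observes the difference between the two loss vectors. Every other loss vector that is optimal at $p^\circ$ is a supergradient of $q\mapsto\min_j\ell_j^\top q$ at an interior point, and hence a convex combination of these vectors. Thus $A_{p^\circ}(0)$ observes all its own differences. Finally, $A_p(\varepsilon)\subseteq A_{p^\circ}(0)\subseteq A_p(C\varepsilon)$. □

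At a tie between actions the constants can be written down. Fix $p$ of full support with $d(p)=0$, and let $A=A_p(0)$. For a probability vector $\lambda$ supported on $A$ and $y\in[0,\infty]^N$, let
$$\rho(\lambda,y)=\sup\Big\{\sum_k\lambda_k(\ell_k-\ell_j)^\top v:\ j\in A,\ \mathbf 1^\top v=0,\ \tfrac12\sum_ky_k\chi_k(v)\le1\Big\}.$$

**Corollary 2.** *Let $w=0$ and choose $\xi_T$ as in Corollary 1. Both $\mathrm{OPT}_T(p)$ and the expected announcement $\mathbb E_pU_T$ of BTP are asymptotic to*
$$\sqrt{T\log T}\ \inf_\lambda\rho(\lambda,\lambda)\qquad\text{if }\gamma_p(0)=0,$$
$$(T^2\log T)^{1/3}\inf_{\lambda,\ y:\ y=\infty\text{ on }A}\Big\{\sum_{k\notin A}y_k\delta_k(p)+\rho(\lambda,y)\Big\}\qquad\text{if }\gamma_p(0)>0.$$

*Proof.* It suffices to evaluate $V_T(p)$. Let $s=T$ in the first case and $s=(T^2\beta)^{1/3}$ in the second. Put $a=T\sqrt{\beta/s}$. By Theorem 1, $V_T(p)$ has order $a$.

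For the upper bound, first play every action $\lceil\beta^2\rceil$ times. In the second case, continue up to the counts $\lceil sy\rceil$ for a finite $y>0$. Then play $A$ with frequencies $\lambda$. After the first stage, every $q$ that is feasible in $F$ is equivalent (Appendix A.1) to a point within $o(1)$ of $p$. So (1) applies, the gaps change by $o(1)$, and the best action at $q$ lies in $A$. The cost is therefore at most $a(\rho(\lambda,\lambda)+o(1))$ in the first case and $a(r(y,p)+\rho(\lambda,y)+o(1))$ in the second. Now let $y_k\uparrow\infty$ on $A$. The sets of feasible $v$ decrease and are compact modulo $\bigcap_k\ker S_k$, so $\rho$ converges. Zero entries of $y$ are approached from above.

For the lower bound, let $x$ be the endpoint of an optimal plan. Its entries outside $A$ are $O(a)$. Along a subsequence, $x/T\to\lambda$ and $x/s\to y$. In the first case $y=\lambda$. In the second, raise $y$ to $\infty$ on $A$. If $\mathbf 1^\top v=0$ and $\frac12\sum_ky_k\chi_k(v)<1$, then $q=p+\sqrt{\beta/s}\,v$ is eventually feasible by (1). For every $j\in A$ it satisfies
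$$r(x,q)\ge(1-o(1))\,r(x,p)+a\sum_k\lambda_k(\ell_k-\ell_j)^\top v-o(a).\qquad\square$$

Large weights give a statement about the expected regret alone. For $p$ of full support with a unique optimal action $*$, the Graves–Lai constant is
$$g(p)=\inf\{r(y,p):y\in[0,\infty)^N,\ D_y(p,q)\ge1\text{ whenever }\delta_*(q)>0\}.$$

**Corollary 3.** *If $w_T\to\infty$ and $\xi_T\to0$ slowly enough, then BTP has $\limsup_T\mathbb E_pR_T/\log T\le g(p)$ for every such $p$. At the same time, $\mathbb E_pR_T\le Cw_T\Lambda_T(p)$ for all $p\in\Delta_M$.*

*Proof.* Take a feasible $y$ and $\theta>1$. The plan that reaches the counts $\lceil\theta\beta y\rceil$ and then repeats $*$ shows that $V_T(p)\le w(\theta\beta\,r(y,p)+N)+\theta\beta|y|+N$. Diagonalize as in Corollary 1, now with $w=m$, and divide by $w\beta$. The second claim is Theorem 2(a). □

*Remark.* These results are asymptotic, and our $o(1)$ terms decay slowly. Unlike CBP, the algorithm needs to know $T$. On the boundary of the simplex we claim only Theorem 2(a).

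## 5. Examples

All costs scale linearly with the losses and are unchanged by adding a constant to them. We therefore do not normalize the losses in this section.

### 5.1. A locally observable game

Consider a Bernoulli bandit and an opponent of full support under which $m\ge2$ arms are optimal, each with variance $\sigma^2$. The Cauchy–Schwarz inequality gives $\rho(\lambda,\lambda)^2=2\sigma^2\max_{j\in A}(1/\lambda_j-1)$. The best honest guarantee is therefore asymptotic to $\sigma\sqrt{2(m-1)T\log T}$. BTP attains it without knowing $m$, $\sigma$ or the optimal arms.

### 5.2. Dynamic Pricing

Prices and valuations lie in $\{1,\dots,N\}$. Price $i$ against valuation $j$ costs $j-i$ if $i\le j$, and a constant $c>0$ otherwise. The seller sees only whether a sale took place. Let $\phi_k=\sum_{j\ge k}p_j$ be the demand at price $k$. For $i<j$,
$$(\ell_i-\ell_j)^\top p=\phi_{i+1}+\dots+\phi_j+c(\phi_j-\phi_i).$$
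The forms $\phi_k$ are linearly independent. Hence $\gamma_p(\varepsilon)$ is the larger of $\varepsilon$ and the greatest gap of a price lying between two $\varepsilon$-optimal prices.

Suppose that the hazard rate $p_i/\phi_i$ is nondecreasing. Since $(\ell_{i+1}-\ell_i)^\top p=(c+1)p_i-\phi_i$, the loss is unimodal in the price, and so $\gamma_p(\varepsilon)=\varepsilon$. All such buyers are $1$-regular, and BTP has regret $O(\sqrt{T\log T})$ uniformly over them. This class touches every hard boundary, because a hazard rate of $1/(c+1)$ at all $i<N$ makes every price optimal. The adaptivity theorem for CBP therefore does not cover it.

Suppose instead that $p$ has full support and exactly two optimal prices $i$ and $j\ge i+2$. In Corollary 2 the best $\lambda$ is uniform, and $\rho^2=\frac12\sum_{i<k<j}\phi_k(1-\phi_k)/y_k$. Optimizing over $y$ gives, for $w=0$,
$$\mathrm{OPT}_T(p)\sim\frac32\Big(\sum_{i<k<j}\sqrt{\delta_k(p)\,\phi_k(1-\phi_k)}\Big)^{2/3}\,T^{2/3}\log^{1/3}T .$$

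### 5.3. A game in which adaptivity has a price

The outcomes are $\omega=(\omega_0,\dots,\omega_3)\in\{-1,1\}^4$, and the actions are as follows.

| Action | $a_\varnothing$ | $a_0$ | $a_1$ | $a_2$ | $a_3$ | $b_1$ | $b_2$ |
|---|---|---|---|---|---|---|---|
| Loss | $0$ | $\omega_0$ | $\omega_1$ | $\omega_2$ | $\omega_3$ | $2$ | $4$ |
| Feedback | none | none | $\omega_2$ | $\omega_3$ | none | $\omega_0$ | $(\omega_0,\omega_1)$ |

The game is globally observable. Action $a_0$ can be ruled out cheaply with $b_1$. It can also be ruled out at higher cost with $b_2$, which in addition sharpens the bound on the gap of $a_1$. Whether this is worthwhile depends, through $a_1$ and $a_2$, on the mean of $\omega_3$. That mean cannot be learned safely until $a_0$ has been ruled out. Appendix A.6 turns this into a proof of Theorem 3.

## Appendix A. Proofs

### A.1. Preliminaries

We give each action its own i.i.d. sequence of symbols, read in order. This does not change the law of the game. When $p$ is clear we write $\delta_k$, $\gamma$, $d$ and $\Lambda$, and $*$ denotes an action that is optimal at $p$.

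Two opponents are *equivalent* if they induce the same feedback laws. By global observability they then have the same gaps. Let $p\in\Delta^\mu$, and suppose that $\max_k\|S_k(q-p)\|_\infty\le\theta$ with $\theta$ small. Projecting $q-p$ onto the orthogonal complement of $\bigcap_k\ker S_k$ shows that $q$ is equivalent to an opponent within $C\theta$ of $p$.

There is also a constant $B$ such that $|(\ell_i-\ell_j)^\top v|\le B\max_{k\in X}\|S_kv\|_\infty$ whenever $X$ observes $\ell_i-\ell_j$.

**Lemma 1** (Stretching). *Let $(x^t)$ be a plan, $a\in[1,2]$ and $h'\ge1$. There is a plan $\pi'$ such that, for all $p'$ and $b$,*
$$\operatorname{cost}(\pi',p';b)\le a\Big[\max_{t}\max_{q:\,D_{ax^t+h'\mathbf 1}(p',q)\le b}r(x^t,q)+w\,r(x^T,p')\Big]+(1+w)N(h'+3).$$

*Proof.* Let $\pi'$ pass through the points $y^t=\lceil ax^t+h'\mathbf 1\rceil$ in order, stopping after $T$ steps. Each of its points either lies below $y^0$ or lies between $ax^t+h'\mathbf 1$ and $ax^t+(h'+3)\mathbf 1$ for some $t$. Its endpoint lies below $y^T$. All gaps are at most one. □

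Let $[n]$ denote $n$ rounded down to $\mathcal G^N$, so that $[n]\le n\le(1+\eta)[n]$. Note that $|\mathcal G|\le\beta^2$. Define
$$\|v\|_n=\max_k\sqrt{n_k/(4\beta)}\,\|S_kv\|_\infty,\qquad\mathcal B(n)=\{q\in\Delta_M:\|q-p\|_n\le1\},$$
and the events $\mathcal H=\{p\in\mathcal Q(T\mathbf 1)\}$ and $\mathcal E=\{p\in\mathcal P(T\mathbf 1)\}$.

**Lemma 2** (Concentration).

*(a) Uniformly over $p\in\Delta_M$, $\ \mathbb P_p(\mathcal H^c)\le1/T$ and $\mathbb P_p(\mathcal E^c)=o(1/\beta)$.*

*(b) On $\mathcal H$ we have $\mathcal Q(n)\subseteq\mathcal B(n)$ for all $n\le T\mathbf 1$.*

*(c) Let $p\in\Delta^\mu$. On $\mathcal E$, for all $n\le T\mathbf 1$ and all $q$ with every $S_kq$ positive,*
$$|\hat D_n(q)-D_n(p,q)|\le\eta\,D_{n+h\mathbf 1}(p,q)+\eta\beta .$$

*Proof.* (a) Let $\hat\nu$ be the empirical distribution of $s$ draws from a law $\nu$ on $l$ symbols. Agrawal (2020, Theorem I.3) shows that $\mathbb E\exp(\theta s\,\mathrm{KL}(\hat\nu,\nu))\le(1-\theta)^{-(l-1)}$ for $0\le\theta<1$. Take $\theta=1-\eta$. Independence and Markov's inequality give
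$$\mathbb P_p(\mathcal H^c)\le\beta^{2N}\eta^{-NM}e^{-(1-\eta)(1+2\eta)\beta}\le1/T.$$
Hoeffding's maximal inequality on the blocks $2^i\le s<2^{i+1}$ gives $\mathbb P_p(\mathcal E^c)\le2NM(1+\log_2T)e^{-1/\eta}$.

(b) Apply Pinsker's inequality to both $p$ and $q$ at $m=[n]$. This gives $n_k\|S_k(q-p)\|_\infty^2\le2(1+\eta)(1+2\eta)\beta\le4\beta$.

(c) Fix $k$ with $n_k\ge1$. Write $\nu=S_kp$, $\hat\nu=\hat\nu_k(n_k)$, $K=K_k(p,q)$ and $z_\sigma=\log(\nu_\sigma/(S_kq)_\sigma)$. Then
$$\mathrm{KL}(\hat\nu,S_kq)-K=\mathrm{KL}(\hat\nu,\nu)+\sum_\sigma(\hat\nu_\sigma-\nu_\sigma)z_\sigma .$$
The function $\psi(z)=z+e^{-z}-1$ satisfies $|z|\le\psi(z)+\sqrt{2\psi(z)}$, and $\sum_\sigma\nu_\sigma\psi(z_\sigma)=K$. Hence $\sum_\sigma\nu_\sigma|z_\sigma|\le K+\sqrt{2K}$.

Put $\Gamma=1/(\eta\mu^2)$. On $\mathcal E$ we have $|\hat\nu_\sigma/\nu_\sigma-1|\le\sqrt{\Gamma/n_k}$, and hence $\mathrm{KL}(\hat\nu,\nu)\le\Gamma/n_k$. Therefore
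$$n_k|\mathrm{KL}(\hat\nu,S_kq)-K|\le\sqrt{\Gamma n_k}\,K+\sqrt{2\Gamma n_kK}+\Gamma\le\eta n_kK+\frac{\Gamma K}{2\eta}+\frac{2\Gamma}\eta .$$
Sum over $k$, using $h\ge\eta^{-5}$ and $\beta=\eta^{-10}$. □

Part (a) shows that the announcements of Section 3 are honest however the actions are chosen.

### A.2. Balancing and the order of the value

Put $\varepsilon^*=\max\{d,\Lambda/T\}\le1$. If $\varepsilon^*<\varepsilon\le1$, then $T\varepsilon>\Lambda$. The definition of $\Lambda$ therefore gives the first inequality below:
$$\frac{\beta\gamma(\varepsilon)}{\varepsilon^2}\le\Lambda,\qquad\text{and}\qquad\frac{\beta\gamma(\varepsilon)}{\varepsilon^2}\le\frac{\alpha\Lambda\varepsilon^*}{\varepsilon}\ \text{ if $p$ is $\alpha$-regular}.\tag{2}$$
The second follows by comparing $\varepsilon$ with scales that decrease to $\varepsilon^*$.

Next, suppose that $\theta\le1$ and $|(\ell_k-\ell_*)^\top(q-p)|\le\theta\max\{\delta_k,\varepsilon\}$ for all $k$. Since $\delta_*(q)=\max_j(\ell_*-\ell_j)^\top q$ and $\delta_k(q)=(\ell_k-\ell_*)^\top q+\delta_*(q)$, we get
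$$\delta_*(q)\le\theta\varepsilon,\qquad|\delta_k(q)-\delta_k|\le\theta(\delta_k+2\varepsilon),\qquad\delta_*(q)=0\ \text{ if }\theta\varepsilon\le d.\tag{3}$$
The last claim uses that $\delta_j\ge d$ whenever $\ell_j\ne\ell_*$.

**Lemma 3** (A high level forces accuracy). *Let $C_0=6(256B^2+1)$, $p\in\Delta_M$ and $n\in\mathbb N^N$. Suppose that for each action $k$ some $q_k\in\mathcal B(n)$ has $(n_k+1)\delta_k(q_k)\ge u$.*

*(a) If $\varepsilon\in(0,1]$ and $C_0\beta\gamma(\varepsilon')/\varepsilon'^2\le u$ for all $\varepsilon'\in[\varepsilon,1]$, then*
$$|(\ell_k-\ell_*)^\top v|\le\tfrac14\max\{\delta_k,\varepsilon\}\,\|v\|_n\qquad\text{for all }k\text{ and }v.\tag{4}$$

*(b) If $|n|<T$, then $u<C_0\Lambda$.*

*Proof.* (a) Let $\varepsilon_m=\max\{2^{-m},\varepsilon\}$. We show by induction that
$$n_k\ge256B^2\beta/\varepsilon_m^2\qquad\text{for all }k\in A_p(\gamma(\varepsilon_m)).\tag{5}$$
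By the hypotheses, (5) holds as soon as $\delta_k(q_k)\le6\gamma(\varepsilon_m)$ for these $k$. This is trivial for $m=0$.

Assume (5) up to $m$. For an action $k$, let $i\le m$ be the largest index with $\delta_k\le\varepsilon_i$. Then $\varepsilon_i\le2\max\{\delta_k,\varepsilon_m\}$, and $A_p(\gamma(\varepsilon_i))$ observes $\ell_k-\ell_*$. By (5), $|(\ell_k-\ell_*)^\top v|\le\varepsilon_i\|v\|_n/8$. This is (4) with $\varepsilon_m$ in place of $\varepsilon$.

By (3) it follows that $\delta_k(q_k)\le2(\delta_k+\varepsilon_m)$. For $k\in A_p(\gamma(\varepsilon_{m+1}))$ this is at most $6\gamma(\varepsilon_{m+1})$, which completes the induction.

(b) Otherwise (2) and $\Lambda\ge\beta$ allow us to apply (a) with $\varepsilon=\min\{1,2\varepsilon^*\}$. If $\varepsilon^*=d$, then (3) gives $\delta_*(q_*)=0$. If $\varepsilon^*=\Lambda/T$, it gives $(n_*+1)\delta_*(q_*)\le\Lambda/2$. Both contradict $u\ge C_0\Lambda$. □

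We also use the following accounting rule.

**(R)** If all balancing steps so far had level at most $u$, then together they contribute at most $Nu$ to $r(n,q)$, for every $q\in\mathcal Q(n)$.

To see this, consider the last balancing step that played action $k$. Since the sets $\mathcal Q$ decrease, $(n_k+1)\delta_k(q)\le u$ held at that step.

**Lemma 4** (Order of the value). *For all $p\in\Delta_M$, $\ V_T(p)\le(1+w)NC_0\Lambda$. For $p\in\Delta^\mu$, $\ V_T(p)\ge\Lambda/C$.*

*Proof.* For the upper bound, make $T$ balancing steps with $\{q:D_n(p,q)\le\beta\}$ in place of $\mathcal Q(n)$. These sets decrease and contain $p$. They lie in $\mathcal B(n)$ by Pinsker's inequality. Now apply Lemma 3(b) and (R).

For the lower bound, fix for each $k$ an opponent $q_k$ of full support with $\delta_k(q_k)>0$. For $C$ large, all of them are feasible in $F$ at time $t=\lfloor\beta/C\rfloor$, when some action has been played at least $t/N$ times. So $V_T(p)\ge\beta/C$. This handles the terms of $\Lambda$ in which $\varepsilon$ exceeds a small constant $\varepsilon_0$.

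Now let $d\le\varepsilon\le\varepsilon_0$ with $\varepsilon>0$, and write $\gamma=\gamma(\varepsilon)$. We choose $i,j\in A_p(\varepsilon)$ and a vector $v$, from a finite list that depends only on the game, with $\mathbf 1^\top v=0$ and $(\ell_i-\ell_j)^\top v=1$.

- If $\gamma>\varepsilon$, the actions with $\delta_k<\gamma$ fail to observe some such difference. Take $v$ in the kernel of all their signal matrices.
- If $\gamma=\varepsilon$, take any pair with $\ell_i\ne\ell_j$. For small $\varepsilon_0$ their difference is not a multiple of $\mathbf 1$, so $v$ exists.

Let $q^\pm=p\pm3\varepsilon v\in\Delta^{\mu/2}$. For every action $k$,
$$\delta_k(q^+)+\delta_k(q^-)\ge(\ell_k-\ell_j)^\top q^++(\ell_k-\ell_i)^\top q^-\ge2\delta_k+\varepsilon .$$
Call $k$ informative if $S_kv\neq0$. An informative action has $2\delta_k+\varepsilon\ge\gamma$ and $K_k(p,q^\pm)\le C\varepsilon^2$. Both $q^\pm$ thus remain feasible through the first $m=\lfloor\beta/(C\varepsilon^2)\rfloor$ informative plays. A plan that makes $m$ such plays costs at least $m\gamma/2$. Any other plan costs at least $T\varepsilon/2$. □

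### A.3. What honesty forces

**Lemma 5.** *Let $a=1+5\eta$. Uniformly over honest strategies and $p\in\Delta^\mu$, the following holds with $\mathbb P_p$-probability $1-o(1)$. For all $t\le T$ and $q\in\Delta_M$,*
$$D_{a\,n(t)+2h\mathbf 1}(p,q)\le\beta\quad\Longrightarrow\quad r(n(t),q)\le(1+\eta)U_t .$$

*Proof.* For each $m\in\mathcal G^N$, let $q_m$ maximize $r(m,q)$ subject to $D_{am+2h\mathbf 1}(p,q)\le\beta$. Let $\tau_m$ be the first time at which $[n(t)]=m$ and $U_t<r(n(t),q_m)$. Honesty gives $\mathbb P_{q_m}(\tau_m\le T)\le e^{-\beta}$.

Write $n=n(\tau_m)$. The log-likelihood ratio of $p$ to $q_m$ at this time is $\hat D_n(q_m)-\hat D_n(p)$. On $\mathcal E$, Lemma 2(c) bounds it by
$$(1+\eta)D_{n+h\mathbf 1}(p,q_m)+\eta\beta\le\Big(\frac{(1+\eta)^2}{a}+\eta\Big)\beta\le(1-\eta)\beta .$$
A change of measure gives $\mathbb P_p(\{\tau_m\le T\}\cap\mathcal E)\le e^{-\eta\beta}$. There are at most $\beta^{2N}$ vectors $m$, so with probability $1-o(1)$ no $\tau_m$ occurs.

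In that case, let $q$ satisfy the hypothesis at time $t$ and put $m=[n(t)]$. Then $q$ is feasible in the definition of $q_m$, and
$$r(n(t),q)\le(1+\eta)\,r(m,q_m)\le(1+\eta)\,r(n(t),q_m)\le(1+\eta)U_t.\qquad\square$$

Apply Lemma 1 to the realized path $(n(t))$, with $h'=2h=O(\sqrt\beta)$. Since $V_T(p)\ge\beta/C$, every honest strategy satisfies
$$U_T+wR_T\ge(1-o(1))V_T(p)\qquad\text{with }\mathbb P_p\text{-probability }1-o(1).\tag{6}$$

### A.4. One plan serves all nearby opponents

The next lemma shows that relative accuracy in the gaps is enough for planning. The error in $p$ itself may be far larger than the smallest gaps.

**Lemma 6** (Stability). *Fix $\mu$ and $C_1$. Let $p\in\Delta^\mu$ and $W\ge V_T(p)$. There is a plan $\pi$ with $\operatorname{cost}(\pi,p';(1+8\eta)\beta)\le V_T(p)+o(W)$ for all $p'$ that satisfy*
$$\|S_k(p'-p)\|_\infty\le C_1\eta,\qquad|\delta_k(p')-\delta_k(p)|\le C_1\eta\,(\delta_k(p)+W/T)\qquad\text{for all }k.\tag{7}$$
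*The error term is uniform in $p$ and $W$.*

*Proof.* It suffices to treat an arbitrary sequence $(T,p,W)$ with $T\to\infty$. Passing to a subsequence, we may assume that $W/\beta$ either tends to infinity or is bounded. Replacing $p'$ by an equivalent point, we may assume that $\|p'-p\|\le C\eta$.

Let $(x^t)$ be an optimal plan for $p$ and let $u=\max_tF(x^t,p;\beta)$. Then $r(x^t,p)\le u\le W$, and (7) gives $|r(x^t,p')-r(x^t,p)|\le C\eta W$. By Lemma 1, it is enough to find $a\to1$ and $h'=o(W)$ such that, uniformly in $t$, $p'$ and $q'$,
$$D_{ax^t+h'\mathbf 1}(p',q')\le(1+8\eta)\beta\quad\Longrightarrow\quad r(x^t,q')\le u+o(W).$$

*Case 1: $W/\beta\to\infty$.* Take $h'=\sqrt{W\beta}$. Then every $K_k(p',q')$ tends to zero, so we may assume that $\|q'-p'\|\to0$. Let $\theta=1/(1-C_1\eta)$ and
$$q=p+\theta(q'-p')\in\Delta_M.$$
By (1), $K_k(p,q)\le(1+o(1))K_k(p',q')$, with an error term that does not depend on $a$. We can thus choose $a\to1$ so that $D_{x^t}(p,q)\le\beta$.

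Let $j$ be optimal at $q'$. The function $f(\cdot)=r(x^t,\cdot)-t\,\delta_j(\cdot)$ is linear, and $f(q')=r(x^t,q')$. Hence
$$u\ge f(q)=\theta\,r(x^t,q')+\big[r(x^t,p)-\theta\,r(x^t,p')\big]+t\big[\theta\delta_j(p')-\delta_j(p)\big].$$
By (7) and the choice of $\theta$, each of the last two terms is at least $-C\eta W$. So $r(x^t,q')\le u+C\eta W$.

*Case 2: $W\le C\beta$.* Now $q'$ may lie on the boundary of the simplex, so we contract instead of expanding. Lemma 4 gives $\Lambda\le C\beta$. Taking $\varepsilon=\max\{d,T^{-1/2}\}$ in the definition of $\Lambda$ then shows that $d\ge1/C$. Consequently the plan plays actions with $\ell_k\ne\ell_*$ at most $C\beta$ times. Set
$$h'=1,\qquad a=1+\eta^{1/48},\qquad\zeta=\eta^{1/2},\qquad s=\eta^{1/6},\qquad t_1=\lceil\beta\eta^{-1/4}\rceil .$$

The point $z=p'+(p-p')/\zeta$ lies in $\Delta_M$, and $p=(1-\zeta)p'+\zeta z$. Let $q=(1-\zeta)q'+\zeta z$. Joint convexity of the divergence gives
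$$D_{x^t}(p,q)\le D_{x^t}(p',q')\le(1+8\eta)\beta/a\le\beta .$$
Thus $r(x^t,q)\le u$. Also $|\delta_k(q)-\delta_k(q')|\le2\zeta$. If $t\le t_1$, it follows that $r(x^t,q')\le u+2\zeta t_1$. If $*$ is optimal at $q'$, it follows that $r(x^t,q')\le u+C\zeta\beta$. Both errors are $o(\beta)$, and hence $o(W)$.

It remains to exclude that $t>t_1$ and some action $j$ beats $*$ at $q'$. In that event some vertex $e$ of the simplex has $(\ell_*-\ell_j)^\top e\ge1/C$. Let $q^\dagger=(1-s)q+se$. Then $\delta_*(q^\dagger)\ge s/C-2\zeta\ge s/(2C)$. We claim that
$$\sqrt{K_k(p,q^\dagger)}\le\sqrt{K_k(p,q)}+Cs .$$
Write $K=K_k(p,q)$. If all entries of $S_kq$ are at least $\mu/2$, then Taylor's formula and Pinsker's inequality bound the increase in $K$ by $Cs\sqrt K+Cs^2$. Otherwise $K\ge\mu^2/2$, and the increase is at most $-\log(1-s)\le Cs\sqrt K$. This proves the claim.

Minkowski's inequality now gives
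$$\sqrt{D_{x^{t_1}}(p,q^\dagger)}\le\sqrt{(1+8\eta)\beta/a}+Cs\sqrt{t_1}\le\sqrt\beta,$$
because $s\sqrt{t_1/\beta}=O(\eta^{1/24})$. Therefore $u\ge r(x^{t_1},q^\dagger)\ge(t_1-C\beta)s/(2C)$, which has order $\beta\eta^{-1/12}$. This contradicts $u\le C\beta$. □

### A.5. Proofs of Theorems 1 and 2

We begin with two facts about BTP.

*A bound on $\mathcal H$.* By Lemmas 2(b) and 3(b), all balancing steps have level below $C_0\Lambda$. By (R), Phases 0, 1 and 3 contribute at most $C\Lambda$ to the announcement. Phase 2 contributes at most $\overline V+1$. Thus
$$U_\tau\le C\Lambda\qquad\text{and}\qquad R_T\le U_T\le C\Lambda+\overline V\qquad\text{on }\mathcal H,\tag{8}$$
where $C$ depends only on the game. If Phase 2 is never reached, read $\tau=T$ and $\overline V=0$.

*A bound on $\mathcal E\cap\mathcal H$ for $p\in\Delta^\mu$.* Let $t$ be a time in Phase 2, so that $n(t)=n(\tau)+x^{t-\tau}$ for the chosen plan $(x^s)$. Let $q\in\mathcal Q(n(t))$ and $m=[n(t)]\ge h\mathbf 1$. On $\mathcal E$ the vectors $\hat\nu_k(m_k)$ are positive, and hence so are the vectors $S_kq$. Lemma 2(c) gives $(1-2\eta)D_m(p,q)\le(1+3\eta)\beta$, and so $D_{n(t)}(p,q)\le(1+8\eta)\beta$. It follows that
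$$r(n(t),q)\le U_\tau+F\big(x^{t-\tau},p;(1+8\eta)\beta\big).$$
Since $p\in\mathcal P(n(\tau))$, Phase 3 is never entered, and
$$U_T+wR_T\le(1+w)U_\tau+\overline V\qquad\text{on }\mathcal E\cap\mathcal H.\tag{9}$$

**Proof of Theorem 1.** The order of $V_T$ is Lemma 4, and the lower bound on $\mathrm{OPT}_T$ follows from (6).

For the upper bound, let the informed learner run BTP with $\mathcal P=\{p\}$ and enter Phase 2 directly after Phase 0. Lemma 1 gives $\overline V\le(1+8\eta)V_T(p)+C$, and $U_\tau\le Nh=o(V_T(p))$. Take expectations, using (9) on $\mathcal E\cap\mathcal H$, (8) on $\mathcal H\setminus\mathcal E$, and $U_T,R_T\le T$ on $\mathcal H^c$. □

**Proof of Theorem 2.** Honesty is Lemma 2(a). The test in Phase 1 ensures that $\overline V\le\beta U_\tau$. By (8) and Lemma 2(a), the complement of $\mathcal E\cap\mathcal H$ therefore contributes $o(\Lambda)$ to both $\mathbb E_pU_T$ and $\mathbb E_pR_T$. On $\mathcal E$ the test also ensures that $\overline V\le(1+\xi)V_T(p)$. Together with (8) and Lemma 4, this proves (a).

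For (b), by (9) and Theorem 1 it remains to show that $U_\tau=o(\Lambda)$ on $\mathcal E\cap\mathcal H$. We show that the test succeeds at any time $t$ of Phase 1 with $U_t>N(h+\eta\Lambda)$. This suffices, because $U$ grows by at most one per round.

By (R), some earlier balancing step, made at counts $n$, had level above $\eta\Lambda$. Let $p'\in\mathcal P(n(t))$. Both $p$ and $p'$ lie in $\mathcal P(n)$, and $n\ge h\mathbf 1$. Hence
$$\|S_k(p'-p)\|_\infty\le2\eta^2\qquad\text{and}\qquad\|p'-p\|_n\le(\eta\beta)^{-1/2}\le\eta^4 .$$
Put $\varepsilon=C_0\alpha\varepsilon^*/\eta$. If $\varepsilon\le1$, then the second part of (2) allows us to apply Lemma 3(a) with $u=\eta\Lambda$. If $\varepsilon>1$, then $\varepsilon^*\ge\eta/C$, and we use the bound $|(\ell_k-\ell_*)^\top(p'-p)|\le2B\eta^2$. In both cases
$$|(\ell_k-\ell_*)^\top(p'-p)|\le C\eta\max\{\delta_k,\varepsilon^*\}.$$
Here $\varepsilon^*$ may be replaced by $\Lambda/T$, because either $\ell_k=\ell_*$ or $\delta_k\ge d$. By (3), $p'$ satisfies (7) with $W=C\Lambda$.

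Lemma 6 now gives $V_T(p')\le\overline V\le V_T(p)+o(\Lambda)$. Condition (7) also holds, with a larger constant, when $p$ and $p'$ are exchanged, and $p'$ is equivalent to a point of $\Delta^{\mu/2}$. A second application of Lemma 6 gives $V_T(p)\le V_T(p')+o(\Lambda)$.

Since $V_T(p)\ge\Lambda/C$, we conclude that $\overline V\le(1+o(1))\underline V$. Finally, $\overline V\le C\Lambda\le\beta\eta\Lambda\le\beta U_t$. So the test succeeds. □

### A.6. Proof of Theorem 3

We use the game of Section 5.3. Let $\varepsilon=T^{-1/8}$ and $u=2\beta/\varepsilon^2$. Write $\theta_i$ for the mean of $\omega_i$. Consider two product distributions $p_A$ and $p_B$, both with
$$(\theta_0,\theta_1,\theta_2)=(\varepsilon,\ 2\varepsilon,\ \varepsilon^{3/2}).$$
Under $p_A$ let $\theta_3=\varepsilon^{13/8}$, and set $Z_A=0$. Under $p_B$ let $\theta_3=\varepsilon^{7/4}/\sqrt{Z_B}$, where $Z_B$ is a large constant. Both opponents tend to the uniform distribution, so both lie in $\Delta^{1/32}$.

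Write the numbers of plays of $b_1,b_2,a_1,a_2$ as $x_1u$, $x_2u$, $yu/\varepsilon$ and $zu/\varepsilon^{3/2}$. Suppose that the four means are changed by $\varepsilon v_0$, $\varepsilon v_1$, $\varepsilon^{3/2}v_2$ and $\varepsilon^{7/4}v_3$, all of them $o(1)$. If the new opponent $q$ is a product distribution, then (1) gives
$$D_n(p,q)=(1+o(1))\,\beta\,\big[(x_1+x_2)v_0^2+x_2v_1^2+yv_2^2+zv_3^2\big].\tag{10}$$
For any other $q$ within $o(1)$ of $p$, the right side is a lower bound.

*Step 1: two programs.* For $Z\ge0$ let $f^*(Z)$ be the minimum of
$$f=2x_1+4x_2+2y+z+\sqrt{y^2/x_2+z^2/y}$$
over nonnegative variables that satisfy
$$x_1+x_2\ge1,\qquad x_2\ge\tfrac14,\qquad y\ge1,\qquad z\ge Z.\tag{11}$$
For $Z=0$ the minimizer has $z=0$, $y=1$ and $x_2=4^{-2/3}<1/2$.

For large $Z$ the minimizers have $z=Z$. Substituting $y=sZ^{2/3}$ gives
$$f=Z+2x_1+4x_2+Z^{2/3}\Big(2s+\sqrt{s^2/x_2+1/s}\Big).$$
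The minimum of the bracket over $s>0$ is strictly decreasing in $x_2$. So for large $Z$ the choice $(x_1,x_2)=(0,2)$ beats every point with $x_2\le1$. Fix such a value $Z_B$. Every minimizer then has $x_2>1$, and therefore $x_1=0$.

*Step 2: $V_T(p)\le(f^*(Z)+o(1))u$ for both opponents.* Take a point that satisfies (11) strictly, and use the following plan.

1. Play every action $\lceil\sqrt\varepsilon\,u\rceil$ times.
2. Complete the plays of $b_1$ and $b_2$.
3. Alternate $a_1$ and $a_2$ until the plays of $a_1$ are complete.
4. Complete the plays of $a_2$.
5. Repeat $a_\varnothing$.

Stage 1 costs $o(u)$. After it, every feasible $q$ is equivalent to a point within $o(1)$ of $p$. The regret at $q$ is the expected total loss under $q$ plus the term $|n|\max\{0,-\min_i\theta_i(q)\}$. By (10) and the Cauchy–Schwarz inequality, the total loss never exceeds $(f+o(1))u$.

The second term is $o(u)$ in stage 2, where $|n|=O(u)$. By (10), every feasible $q$ has $\theta_0,\theta_1>0$ after stage 2, $\theta_2>0$ after stage 3, and $\theta_3>0$ after stage 4. In stages 3 and 4, let $m$ be the current number of plays of $a_2$. The second term is then at most $C(u+m)\sqrt{\beta/m}$, which is $o(u)$ because $\sqrt\varepsilon\,u\le m\le Cu\varepsilon^{-3/2}$. In stage 5 it vanishes. Letting the point approach a minimizer proves the claim.

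*Step 3: no strategy is optimal for both.* Suppose that the theorem fails. Then along some sequence of horizons, honest strategies have $\mathbb E_pU_T\le(1+o(1))V_T(p)$ for both opponents. By (6), $U_T/V_T(p)\to1$ in probability. So under each opponent, with probability $1-o(1)$, we have $U_T\le(f^*(Z)+o(1))u$ and the conclusion of Lemma 5 holds. We work on this event. Taking $q=p$ in Lemma 5 shows that $x_1,x_2,y,z$ stay bounded.

The four constraints in (11) correspond to $\omega_0,\dots,\omega_3$. Suppose that at time $t$ the constraint for $\omega_i$ fails by a constant factor. By (10), Lemma 5 applies to the product distribution $q$ in which $\theta_i$ is replaced by $-c'\theta_i$, for a small constant $c'>0$. Every action except $a_i$ has gap at least $c'\theta_i$ at $q$, and $a_i$ has gap $\theta_i$ at $p$. Hence
$$c'\theta_it\le r(n(t),p)+r(n(t),q)=O(u).$$
This is false for $t=T$. It is also false for $i=0$ and $t=t_1:=\lceil\varepsilon^{-25/8}\rceil$. Thus (11) holds up to $o(1)$ at time $T$, and $x_1+x_2\ge1-o(1)$ holds already at time $t_1$.

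Next apply Lemma 5 at time $T$ to the product distributions that raise $\theta_1$ and $\theta_2$. Optimizing over $v_1$ and $v_2$ in (10) gives $U_T\ge(f-o(1))u$, where $f$ is evaluated at the final counts. By compactness, the final counts lie within $o(1)$ of a minimizer.

Under $p_A$, Step 1 gives $x_2\le1/2$ at time $T$, and hence $x_1\ge1/3$ at time $t_1$. Under $p_B$, it gives $x_1\le1/4$ at time $T$, and hence also at time $t_1$. The first $t_1$ rounds therefore distinguish $p_A$ from $p_B$ with probability $1-o(1)$. But the divergence between their laws is at most $Ct_1\varepsilon^{13/4}=O(\varepsilon^{1/8})$, which tends to zero. This contradicts Pinsker's inequality. □
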